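\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Vol}{Vol}

\title{The Fisher Tower: Rate Readout of the Learning Coefficient\\ and Its Multiplicity at Every Analytic Singularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Along a dead direction, the decay rate of the Fisher metric gives the KL order. When there is only one such direction and a genericity condition holds, it also gives the real log canonical threshold of a normal slice. We remove these hypotheses and recover the threshold $\lambda$ of the full model, with its multiplicity $m$, at every analytic singularity. The instrument is the \emph{Fisher tower}, a sequence of matrices $M_0\preceq M_1\preceq\cdots$ in the original coordinates. It starts from $M_0=I+F/K$, where $F$ is the Fisher matrix and $K$ the KL divergence, and each step adds an explicit curvature term. Along an analytic arc $\gamma$ approaching the singular set, $\sqrt{\det M_j}$ grows like $K^{-\Lambda_j(\gamma)}$. We prove that $\lambda=\min_\gamma\sup_j\Lambda_j(\gamma)$. On a minimising arc the readout equals $\lambda$ after an explicit number of steps, and the rate sequences of the minimising arcs form a set of dimension $m-1$. With $d$ parameters, the infimum over arcs at level $j$ is within $2(d-1)^2/(j+4)$ of $\lambda$ for every model, and the order $1/j$ is optimal. The dead-direction theorem is a case in which the readout is already exact at level zero. In general the KL order and the Fisher eigenvalue rates determine $\lambda$ only within an interval of length $(d-1)/4$, and this length is sharp.
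\end{abstract}

\part{Foundations and the Fisher tower}

\section{Introduction}
\label{sec:intro}

An overparameterised model fits its data equally well on a whole set $\Sigma$ of parameter values, and almost as well on a neighbourhood of that set. The volume of the neighbourhood measures how complex the fit is. Write $K(\theta)$ for the KL divergence from the truth to the model. Near a point $\theta_0\in\Sigma$ the set $\{K\le\delta\}$ has volume of order $\delta^\lambda|\log\delta|^{m-1}$. The \emph{real log canonical threshold} (RLCT) $\lambda$ and its \emph{multiplicity} $m$ govern the Bayesian free energy \citep{Watanabe09}. They describe a whole region of parameter space, and they are usually found by resolving its singularities or by sampling it. The Fisher metric $F$, in contrast, can be evaluated one point at a time.

\citet{Dead} links the two through a rate. If $K$ vanishes to order $2k$ along a line $\theta_0+tu$, then $u^\top Fu$ decays like $t^{2(k-1)}$. If $u$ is the only degenerate direction and its leading score is independent of the regular scores, the smallest Fisher eigenvalue decays at the same rate. On a smooth singular fibre, under further genericity conditions, the rate yields the RLCT of the normal slice. That number need not be the RLCT of the model: the same paper has an example with slice value $1/6$ and true value $1/2$. This paper gives a rate formula for the true value that needs no condition on the corank, on the shape of $\Sigma$, or on the independence of scores.

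\paragraph{The tower.} Let $F(\theta,\theta')$ be the matrix of inner products between the scores at $\theta$ and at $\theta'$, so that $F(\theta,\theta)=F(\theta)$. Fix a point $z\notin\Sigma$ and put
\begin{equation}\label{eq:kernel}
G_0(\theta,\theta')=I+\frac{F(\theta,\theta')}{K(z)},\qquad
G_{j+1}(\theta,\theta')=G_j(\theta,\theta')+\frac{\nabla_\theta\nabla_{\theta'}^{\top}\det G_j(\theta,\theta')}{\det G_j(z,z)} .
\end{equation}
Level $j$ of the Fisher tower is the $d\times d$ matrix $M_j(z)=G_j(z,z)$. It is a rational expression in $K(z)$ and finitely many derivatives of $F(\theta,\theta')$ at $(z,z)$.

\paragraph{The threshold.} Along an analytic arc $\gamma$ that approaches $\Sigma$ near $\theta_0$, the log--log slope
\[
\Lambda_j(\gamma)=\lim_{t\downarrow0}\frac{\log\det M_j(\gamma(t))}{2\log(1/K(\gamma(t)))}
\]
exists and is nondecreasing in $j$. Our central result, Theorem~\ref{thm:rlct}, is that
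\[
\lambda=\min_\gamma\,\sup_j\,\Lambda_j(\gamma),
\qquad
\lambda-\frac{2(d-1)^2}{j+4}\le\inf_\gamma\Lambda_j(\gamma)\le\lambda .
\]
The error term depends on the model only through the number $d$ of parameters. Cusps, tangencies and the determinantal singularities of deep linear networks of any depth are all covered.

\paragraph{The multiplicity.} The sequences $\Lambda_0(\gamma),\Lambda_1(\gamma),\dots$ of the minimising arcs all end at $\lambda$, but they may begin differently. Theorem~\ref{thm:mult} shows that they have exactly $m-1$ degrees of freedom.

\paragraph{Why there is more than one level.} Level zero is a function of the KL order and the decay rates of the Fisher eigenvalues (Theorem~\ref{thm:rates}). It is exact for a single generic dead direction, and it returns the correct value $1/2$ in the example above. But two models can have identical KL orders and eigenvalue rates while their thresholds differ by $(d-1)/4$ (\S\ref{sec:spectrum}). An exact formula therefore needs more than those exponents.

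\paragraph{Reading guide.} Section~\ref{sec:setup} constructs the tower. Section~\ref{sec:rates} establishes its rates and recovers the dead-direction theorem. Sections~\ref{sec:rlct} and~\ref{sec:mult} prove the two main theorems, and Lemma~\ref{lem:tube} is the central step in both. Resolution of singularities is used in the proofs. It does not enter the quantities being read.

\paragraph{Notation and conventions.} We write $a\asymp b$ when $a/b$ lies between positive constants. These constants, and $c,C$, may depend on the model, the arc and the levels under discussion, but not on the small parameters $t,\tau$. We put $x_+=\max(x,0)$.

\section{Background: rates, curvature and thresholds}
\label{sec:background}

\paragraph{Information geometry.} Viewing a statistical model as a submanifold of a function space gives it the Fisher metric and a second fundamental form, the statistical curvature of \citet{Efron}; see \citet{Amari}. The quantity $\frac12\log\det(I+nF)$ is the complexity term of the Laplace approximation \citep{MacKay}. Level zero evaluates it at $n=1/K$, and the later levels add curvature.

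\paragraph{Singular learning theory.} Exact thresholds are known for particular families, such as reduced-rank regression \citep{AW}. \citet{Kur1} gives formulas when the Fisher matrix has corank at most one, and \citet{Kur2} treats non-singular points of $\Sigma$ under additional assumptions. \citet{STT} compute learning coefficients of two-dimensional models exactly. \citet{LLC} estimate $\lambda$ by posterior sampling.

\paragraph{Relationship to the dead-direction line.} The idea of reading Watanabe's invariants from Fisher rates in the original coordinates comes from \citet{Dead}, which also treats normal crossings with known components. \citet{DDS} count dead directions by the slope of a log-determinant. \citet{Measuring} assembles per-direction orders into $(\lambda,m)$ when the singular structure can be enumerated and its type is known. Our formula is the same for all types of singularity.

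\paragraph{Arcs and nested determinants.} \citet{Mustata} expressed the complex log canonical threshold through the dimensions of jet schemes, and \citet{Jaudon} proves real versions. Those formulas use the dimension of the space of all jets with a given order of contact. Here each arc carries its own sequence of rates, computed from derivatives at its own points.

The entries of the tower are built from nested Jacobian determinants. \citet{Gressman} introduced these into sublevel set estimates, and bounded the volume from above when one of them is bounded below. The inequality $\inf_\gamma\Lambda_j\le\lambda$ goes in that direction. Our main work is the converse: small nested determinants along one arc force a large sublevel set. Two other ingredients are borrowed. Repeatedly adjoining the Gauss map is the Nash blow-up construction \citep{Nobile}. Replacing a map by its Taylor polynomial on a small ball, at a cost inversely proportional to the degree, is a device of \citet{Yomdin}.

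\section{Setup and notation}
\label{sec:setup}

Let $\{p_\theta\}$ be a family on a connected open set $\Theta\subset\R^d$. Put $K(\theta)=\mathrm{KL}(p^*\|p_\theta)$ and $\Sigma=\{K=0\}$, and fix $\theta_0\in\Sigma$. All statements are local, so $\Theta$ may be shrunk around $\theta_0$.

\begin{assumption}[Analytic model]\label{ass}
The function $K$ is real analytic and not identically zero. There are a real Hilbert space $H$ and a real analytic map $f:\Theta\to H$ with
\[
F_{ab}=\langle\partial_af,\partial_bf\rangle,\qquad K\asymp\|f\|^2 .
\]
We set $F(\theta,\theta')_{ab}=\langle\partial_af(\theta),\partial_bf(\theta')\rangle$.
\end{assumption}

This is the only standing hypothesis.

\begin{remark}[Models covered]
For Gaussian regression with unit noise and a regression function that is analytic in $\theta$ as an element of $L^2$, let $f$ be its difference from the true regression function. Then $K=\frac12\|f\|^2$. The examples below with polynomial $f$ are of this kind.

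For positive densities, suppose that $\ell_\theta(x)=\log(p_\theta(x)/p^*(x))$ is holomorphic on a fixed complex ball about $\theta_0$, with $|\ell_\theta|\le b$ and $\E_{p^*}e^{\delta b}<\infty$ for some $\delta>0$. Take $H=L^2(p^*)$. The choice $f=\ell$ gives the Fisher matrix under $p^*$, and $f=2(e^{\ell/2}-1)$ gives the one under $p_\theta$. Both satisfy the assumption. Indeed, the Schwarz lemma gives $|\ell_\theta|\le\delta b/4$ on a smaller ball, where $f$ and $K$ are analytic by domination. On an analytic curve from $\theta_0$, either $\ell$ vanishes identically or $\ell=t^ka+O(t^{k+1}b)$ with $a\ne0$ and $|a|\le Cb$. In the second case $K=\E_{p^*}[e^\ell-1-\ell]$ gives $K/\|f\|^2\to\frac12$. By the curve selection lemma, the semianalytic sets $\{K>\|f\|^2\}$ and $\{4K<\|f\|^2\}$ do not accumulate at $\theta_0$.
\end{remark}

\paragraph{The pair $(\lambda,m)$.} We use resolution of singularities in the following form \citep{Hironaka,BM,Watanabe09}. Take a compact subset of $\Theta$ and finitely many nonzero analytic functions, $K$ among them. There is a proper analytic map $\pi$ from a $d$-manifold onto a neighbourhood of the compact set, which is an isomorphism off null sets, with the following property. Around every point there are centred coordinates $u$ in which the pulled-back functions and $\det D\pi$ are monomials times nonvanishing analytic functions. Write
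\[
K\circ\pi\asymp\prod_i|u_i|^{2k_i},\qquad|\det D\pi|\asymp\prod_i|u_i|^{h_i}.
\]
For $\theta\in\Sigma$, the threshold $\lambda_\theta$ is the least ratio $(h_i+1)/(2k_i)$ in charts centred over $\theta$. The multiplicity $m_\theta$ is the largest number of indices attaining it in one such chart. The pair does not depend on $\pi$. Put $(\lambda,m)=(\lambda_{\theta_0},m_{\theta_0})$. Every sufficiently small open ball $U$ about $\theta_0$ satisfies
\begin{equation}\label{eq:volume}
\Vol\{\theta\in U:K(\theta)\le\delta\}\asymp\delta^\lambda|\log\delta|^{m-1}\qquad(\delta\downarrow0),
\end{equation}
and each $\theta\in\Sigma\cap\overline U$ has either $\lambda_\theta>\lambda$, or $\lambda_\theta=\lambda$ and $m_\theta\le m$. Fix such a ball.

\begin{definition}[Arc and KL order]
An \emph{arc} is a germ of analytic curve $\gamma$ with $\gamma(0)\in\Sigma\cap U$ and $K\circ\gamma\not\equiv0$. Its \emph{KL order} is the integer $k\ge1$ with $K(\gamma(t))\asymp t^{2k}$. We evaluate arcs at small $t>0$.
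\end{definition}

An arc may start at any point of $\Sigma\cap U$. Next we write \eqref{eq:kernel} in terms of maps. Exterior powers of a Hilbert space carry the inner product $\langle a_1\wedge\dots\wedge a_d,b_1\wedge\dots\wedge b_d\rangle=\det(\langle a_i,b_l\rangle)$.

\begin{definition}[Fisher tower]\label{def:tower}
For $z\notin\Sigma$ let $\eps(z)=\sqrt{K(z)}$. Put $H_0=\R^d\oplus H$ and $H_{j+1}=H_j\oplus\bigwedge^dH_j$. Define $\Psi_j^z:\Theta\to H_j$ by $\Psi_0^z(\theta)=(\theta,f(\theta)/\eps(z))$ and
\[
W_j^z=\partial_1\Psi_j^z\wedge\dots\wedge\partial_d\Psi_j^z,\qquad
w_j(z)=\|W_j^z(z)\|,\qquad
\Psi_{j+1}^z=\bigl(\Psi_j^z,\;W_j^z/w_j(z)\bigr).
\]
Derivatives are taken in $\theta$ with $z$ held fixed. Set $M_j(z)=D\Psi_j^z(z)^*D\Psi_j^z(z)$.
\end{definition}

The matrix $G_j=(\langle\partial_a\Psi_j^z(\theta),\partial_b\Psi_j^z(\theta')\rangle)$ has determinant $\langle W_j^z(\theta),W_j^z(\theta')\rangle$, so it satisfies \eqref{eq:kernel}. We have $I\preceq M_0\preceq M_1\preceq\cdots$ and $w_j=\sqrt{\det M_j}$. Hence $1\le w_0\le w_1\le\cdots$. The matrix $M_j(z)$ depends only on $K(z)$ and the derivatives of $f$ at $z$ of order at most $j+1$.

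\begin{lemma}[Block structure]\label{lem:blocks}
There are finite orthogonal decompositions of $H_j$ and $\bigwedge^dH_j$, independent of $z$, in which every component of $\Psi_j^z$ and of $W_j^z$ is a \emph{block} $\kappa_B(z)B(\theta)$. Here $B$ is analytic and independent of $z$, and
\[
\kappa_B=\eps^{-a}w_0^{-a_0}\cdots w_{j-1}^{-a_{j-1}}
\]
with nonnegative integer exponents. For the blocks of $\Psi_j^z$ one has $a\le d^j$. The maps $B$ of all levels extend holomorphically to one complex neighbourhood of $\theta_0$. Moreover $w_j^2=P_j/Q_j$, where $P_j,Q_j$ are analytic on $\Theta$ and positive off $\Sigma$.
\end{lemma}

\begin{proof}
The blocks of $\Psi_0^z$ are $\theta$ and $f/\eps(z)$. A decomposition $H_j=\bigoplus_bE_b$ induces the orthogonal decomposition of $\bigwedge^dH_j$ into the spaces $\bigotimes_b\bigwedge^{n_b}E_b$ with $\sum_bn_b=d$. By multilinearity, the corresponding component of $W_j^z$ is $\prod_b\kappa_b^{n_b}$ times a continuous multilinear expression in first derivatives of the earlier maps $B$. This gives the block form and the bound on $a$ by induction. It also shows that every $B$ is holomorphic wherever $f$ is. Finally,
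\begin{equation}\label{eq:sum}
w_j(z)^2=\sum_{\text{blocks of }W_j}\kappa_B(z)^2\,\|B(z)\|^2,
\end{equation}
and each $\kappa_B^2$ is a monomial in $1/K,w_0^{-2},\dots,w_{j-1}^{-2}$. The last assertion follows by induction.
\end{proof}

\part{The rate readout}

\section{Rates along an arc}
\label{sec:rates}

We first show that every quantity in the tower has an integer rate. Parts (a) and (b) below are elementary facts about analytic maps. For straight lines, (a) is the directional statement of \citet{Dead}.

\begin{theorem}[Fisher and tower rates]\label{thm:rates}
Let $\gamma$ be an arc of KL order $k$.
\begin{enumerate}
\item[(a)] $\dot\gamma(t)^\top F(\gamma(t))\dot\gamma(t)\asymp t^{2(k-1)}$.
\item[(b)] The eigenvalues of $F(\gamma(t))$, in decreasing order, are $\asymp t^{2e_1},\dots,t^{2e_d}$ with $e_i\in\Z_{\ge0}\cup\{\infty\}$. The value $\infty$ denotes an eigenvalue that vanishes identically.
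\item[(c)] There are integers $0\le D_0\le D_1\le\cdots$ such that $t^{D_j}w_j(\gamma(t))$ extends analytically to $t=0$ with a positive value. Thus $\Lambda_j(\gamma)=D_j/(2k)$. At level zero,
\begin{equation}\label{eq:level0}
\Lambda_0(\gamma)=\frac1{2k}\sum_{i=1}^d(k-e_i)_+ .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $K\asymp\|f\|^2$, we have $f(\gamma(t))=t^ka+O(t^{k+1})$ with $a\ne0$. Differentiating the power series gives (a).

The squared norm of an analytic Hilbert-valued function of $t$ is either zero or an even power of $t$ times an analytic function positive at $0$. The product of the $r$ largest eigenvalues of $F$ is comparable to its $r$-th elementary symmetric function, which is $\sum_{|I|=r}\|\bigwedge_{a\in I}\partial_af\|^2$. Taking successive quotients gives (b).

The first claim of (c) follows from \eqref{eq:sum} by induction, since the terms are nonnegative. Finally $\det M_0\asymp\prod_i(1+t^{2e_i-2k})$, which gives \eqref{eq:level0}.
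\end{proof}

The next criterion identifies arcs on which the higher levels do not change the rate.

\begin{proposition}[Stationary tower]\label{prop:stationary}
Let $\gamma$ have KL order $k$. Let $\chi_t(y)\in\Theta$ be analytic in $(t,y)$ near $(0,y_0)\in\R\times\R^d$, with $\chi_t(y_0)=\gamma(t)$. Suppose that $\det D\chi_t$ is $t^A$ times a nonvanishing analytic function. Suppose also that $(\chi_t,\,t^{-k}f\circ\chi_t)$ extends analytically to $t=0$ and is there an immersion at $y_0$. Then $D_j=A$ for all $j$.
\end{proposition}

\begin{proof}
We show by induction that $\Phi_j=\Psi_j^{\gamma(t)}\circ\chi_t$ extends analytically to $t=0$ as an immersion at $y_0$. For $j=0$ this is the hypothesis. Given the claim for $j$, the chain rule shows that
\[
W_j^{\gamma(t)}\circ\chi_t=\frac{\partial_1\Phi_j\wedge\dots\wedge\partial_d\Phi_j}{\det D\chi_t}
\]
is $t^{-A}$ times an analytic map that is nonzero at $(0,y_0)$. Hence $D_j=A$, and the new component of $\Phi_{j+1}$ is analytic. Adding a component preserves immersions.
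\end{proof}

\subsection{Worked example: a single dead direction}

Take the hypotheses of the Fisher rate decay theorem of \citet{Dead}. In our notation they say that $f(\theta_0+tu)=t^ka+O(t^{k+1})$ with $k\ge2$, that $T=Df(\theta_0)$ is injective on $u^\perp$, and that $a\notin T(u^\perp)$. For $v\perp u$,
\[
f(\theta_0+su+v)=s^ka+Tv+O\bigl(|s|^{k+1}+|s||v|+|v|^2\bigr).
\]
Therefore $K\asymp s^{2k}+|v|^2$ and $\lambda=\frac1{2k}+\frac{d-1}2$. Apply Proposition~\ref{prop:stationary} to $\chi_t(s,v)=\theta_0+tsu+t^kv$ at $(1,0)$. The limit $s^ka+Tv$ is an immersion there, and $A=1+k(d-1)$. So $\Lambda_j=\lambda$ at every level along the dead line. Since $e_1=\dots=e_{d-1}=0$, formula \eqref{eq:level0} forces $e_d=k-1$. This is the rate $\lambda_{\min}(F)\asymp t^{2(k-1)}$ of that theorem.

\subsection{Worked example: where the normal slice undercounts}

For $f(x,y)=(xy,x^3)$, \citet{Dead} finds the slice value $1/6$ along the line $(t,0)$, whereas $\lambda=1/2$. On that line $k=3$ and $(e_1,e_2)=(1,2)$, so \eqref{eq:level0} gives $\Lambda_0=1/2$. Proposition~\ref{prop:stationary} with $\chi_t(y)=(ty_1,t^2y_2)$ and $y_0=(1,0)$ gives $\Lambda_j=1/2$ for all $j$.

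\section{RLCT recovery at an arbitrary singularity}
\label{sec:rlct}

In those examples one rescaling showed the shape of the sublevel set. In general the set is curved and has many pieces, and an arc may run along a place where low-order derivatives misrepresent it. The question is whether derivatives along one arc can still control the volume of the whole set.

\begin{theorem}[Rate formula for the RLCT]\label{thm:rlct}
Under Assumption~\ref{ass} the following hold.
\begin{enumerate}
\item[(a)] For every arc $\gamma$ and all $j,L\ge0$,
\begin{equation}\label{eq:key}
\lambda\le\Lambda_j(\gamma)+(d-1)\bigl(\Lambda_{j+L}(\gamma)-\Lambda_j(\gamma)\bigr)+\frac{d-1}{2(L+2)} .
\end{equation}
\item[(b)] For every $j\ge0$,
\[
\lambda-\frac{2(d-1)^2}{j+4}\le\inf_\gamma\Lambda_j(\gamma)\le\lambda .
\]
\item[(c)] $\displaystyle\lambda=\min_\gamma\sup_j\Lambda_j(\gamma)=\sup_j\inf_\gamma\Lambda_j(\gamma)$. Call an arc \emph{optimal} if it attains the minimum. An optimal arc of KL order $k$ has $\Lambda_j(\gamma)=\lambda$ for all $j\ge4k(d-1)^2$.
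\end{enumerate}
\end{theorem}

\paragraph{Outline of the proof.} If the determinant grows little between levels $j$ and $j+L$, Cramer's rule bounds $L+1$ derivatives of $f/\eps$ in coordinates supplied by level $j$. Truncating these coordinates gives a polynomial tube around the arc that lies inside the sublevel set. Its volume proves (a), and iterating (a) gives the lower bound in (b). Generic monomial arcs in a resolution chart attain the minimum. The full proof is in \S\ref{sec:proof}.

\paragraph{Two readings of the formula.} \emph{As a plateau test.} If the readout on one arc stays at a value $a$ for $L$ steps, then $\lambda\le a+(d-1)/(2(L+2))$.

\emph{As a corrected Laplace approximation.} Let $\mathrm{II}$ be the second fundamental form of $\Psi_j^z$ at $z$, and let $b=\nabla\log\|W_j^z\|(z)$ be the gradient of its log volume density. Split $\partial_aW_j^z$ into its parts parallel and orthogonal to $W_j^z$. This gives
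\[
(M_{j+1})_{aa'}=(M_j)_{aa'}+b_ab_{a'}+\sum_{c,c'}(M_j^{-1})_{cc'}\langle\mathrm{II}_{ac},\mathrm{II}_{a'c'}\rangle .
\]
Each step thus shortens the Laplace ellipsoid in the directions where the volume density changes or the model bends.

\subsection{Proof of Theorem~\ref{thm:rlct}}
\label{sec:proof}

\begin{lemma}[Determinants control derivatives]\label{lem:jets}
Fix $z\notin\Sigma$, integers $j,L\ge0$, and an $M_j(z)$-orthonormal basis $v_1,\dots,v_d$ of $\R^d$. Put $R=w_{j+L}(z)/w_j(z)$ and
\[
g_a(\theta)=\bigl\langle D\Psi_j^z(z)v_a,\;\Psi_j^z(\theta)-\Psi_j^z(z)\bigr\rangle .
\]
Then $g$ is invertible near $z$. The map $\psi(y)=g^{-1}(y/R)$ satisfies $\psi(0)=z$, $\partial_a\psi(0)=v_a/R$ and
\[
\|\partial^\alpha(\Psi_j^z\circ\psi)(0)\|\le C_L\qquad(1\le|\alpha|\le L+1),
\]
where $C_L$ depends only on $L$.
\end{lemma}

\begin{proof}
We suppress the dependence on $z$. The vectors $\xi_a=D\Psi_j(z)v_a$ are orthonormal, so $Dg(z)$ sends $v_a$ to the $a$-th standard basis vector. This gives the first assertions and $|\det Dg(z)|=w_j$. Consider the classes of scalar functions
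\[
\mathcal V_i=\{\langle\xi,\Psi_i\rangle:\|\xi\|\le1\},\qquad
\mathcal W_i=\{\langle\zeta,W_i\rangle/w_i:\|\zeta\|\le1\}.
\]
Both lie in $\mathcal V_{i+1}$. Every member of $\mathcal W_i$ has absolute value at most $1$ at $z$. For $\zeta_1,\dots,\zeta_d\in H_i$,
\begin{equation}\label{eq:bracket}
\det D\bigl(\langle\zeta_1,\Psi_i\rangle,\dots,\langle\zeta_d,\Psi_i\rangle\bigr)=\langle\zeta_1\wedge\dots\wedge\zeta_d,W_i\rangle .
\end{equation}
In particular $q=\det Dg/w_j$ belongs to $\mathcal W_j$, and $|q(z)|=1$.

Let $X_a=R^{-1}\partial/\partial g_a$, so that $\partial_a(\varphi\circ\psi)=(X_a\varphi)\circ\psi$. By Cramer's rule,
\[
X_a\varphi=\frac{\det D(g_1,\dots,g_{a-1},\varphi,g_{a+1},\dots,g_d)}{w_{j+L}\,q}.
\]
Let $j\le i\le j+L$. Each $g_a$ is a member of $\mathcal V_i$ plus a constant. By \eqref{eq:bracket}, Hadamard's inequality and $w_i\le w_{j+L}$,
\begin{equation}\label{eq:step}
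\varphi\in\mathcal V_i\quad\Longrightarrow\quad X_a\varphi=\varphi'/q\ \text{ for some }\varphi'\in\mathcal W_i .
\end{equation}

Take $\varphi\in\mathcal V_j$ and $1\le n\le L+1$. We claim that $X_{a_1}\cdots X_{a_n}\varphi$ is a polynomial in $1/q$ and members of $\mathcal W_j\cup\dots\cup\mathcal W_{j+n-1}$, whose degree and sum of absolute coefficients are bounded in terms of $n$. For $n=1$ this is \eqref{eq:step}. If $n\le L$, these members and $q$ lie in $\mathcal V_{j+n}$, so \eqref{eq:step} and the Leibniz rule give the claim for $n+1$. Evaluate at $z$ and take the supremum over $\varphi\in\mathcal V_j$.
\end{proof}

The lemma says nothing about the size of the domain of $\psi$. We therefore use only its Taylor polynomial. The case $i=0$ of the next lemma proves \eqref{eq:key}. Larger $i$ is needed for the multiplicity.

\begin{lemma}[A tube around the arc]\label{lem:tube}
Let $\gamma$ be an arc of KL order $k$, and let $0\le i\le j$ and $L\ge0$. Put
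\[
\sigma=D_j+(d-1)(D_{j+L}-D_j)+\frac{(d-1)\,k\,d^{\,i}}{L+2}.
\]
For small $\tau>0$ there are compact sets $E_\tau\subset U$, shrinking to $\gamma(0)$, with $\Vol E_\tau\ge c\tau^\sigma$. Uniformly on $E_\tau$,
\[
K\asymp\tau^{2k},\qquad w_l\asymp\tau^{-D_l}\quad(0\le l<i).
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (construction).} Complete the leading coefficient of $\dot\gamma$ to a basis of $\R^d$ with fixed vectors $b_2,\dots,b_d$. At $z=\gamma(t)$, apply Gram--Schmidt for $M_j(z)$ to $\dot\gamma(t),b_2,\dots,b_d$. This gives $v_1,\dots,v_d$, with $v_1$ parallel to $\dot\gamma(t)$. Let $\psi_t$ be the map of Lemma~\ref{lem:jets}. For $y\in\R^{d-1}$, let $S(t,y)$ be the Taylor polynomial of degree $L+1$ of $y\mapsto\psi_t(0,y)$ at $0$. Then $S(t,0)=\gamma(t)$. Since $\theta$ is a component of $\Psi_j^z$, the coefficients of $S(t,\cdot)$ are bounded uniformly in $t$. With a small constant $\eta>0$ to be chosen, set
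\[
\rho=\eta\,\tau^{kd^{\,i}/(L+2)},\qquad E_\tau=S\bigl([\tau,2\tau]\times\{|y|\le\rho\}\bigr).
\]
These sets shrink to $\gamma(0)$. For $d=1$ the variable $y$ is absent.

\emph{Step 2 (values on the tube).} Fix $t\in[\tau,2\tau]$ and $z=\gamma(t)$. The maps $\Psi_i^z\circ S(t,\cdot)$ and $\Psi_i^z\circ\psi_t(0,\cdot)$ have the same derivatives at $0$ of orders $1$ to $L+1$. These are bounded by Lemma~\ref{lem:jets}, because $\Psi_i^z$ is a component of $\Psi_j^z$. By Lemma~\ref{lem:blocks} and $w_l\ge1$, the derivatives of $\Psi_i^z$ of any fixed order are $O(\tau^{-kd^{\,i}})$ on a fixed neighbourhood of $\gamma(0)$. Taylor's theorem gives, for $z'=S(t,y)$ with $|y|\le\rho$,
\[
\|\Psi_i^z(z')-\Psi_i^z(z)\|\le C\rho+C\tau^{-kd^{\,i}}\rho^{L+2}\le2C\eta ,
\]
with $C$ independent of $\eta\le1$. Since $\|f\|\asymp\eps$, we can fix $\eta$ so that
\[
\|f(z')-f(z)\|\le\tfrac12\|f(z)\|,\qquad
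\|W_l^z(z')-W_l^z(z)\|\le\tfrac12w_l(z)\quad(l<i).
\]
The first inequality gives $\eps(z')\asymp\eps(z)\asymp\tau^k$. Suppose that $l<i$ and that $w_0,\dots,w_{l-1}$ are comparable at $z$ and $z'$. Then so are the weights $\kappa_B$ of the blocks of $W_l$. Hence
\[
w_l(z')=\|W_l^{z'}(z')\|\asymp\|W_l^z(z')\|\asymp w_l(z)\asymp\tau^{-D_l}.
\]
By induction this holds for all $l<i$.

\emph{Step 3 (the Jacobian).} Theorem~\ref{thm:rates}(a) and $M_j\succeq F/K$ give $\|\dot\gamma(t)\|_{M_j}\ge c/t$. The columns of $DS(t,0)$ are $\dot\gamma(t),v_2/R,\dots,v_d/R$. Therefore
\[
|\det DS(t,0)|=\frac{\|\dot\gamma(t)\|_{M_j}}{w_j(z)R^{d-1}}\ge c\,t^{-1+D_j+(d-1)(D_{j+L}-D_j)} .
\]
For fixed $t$, the function $\det DS(t,\cdot)$ is a polynomial of degree at most $d(L+1)$. Every polynomial $Q$ of such degree satisfies $\int_{|y|\le\rho}|Q|\,dy\ge c\rho^{d-1}|Q(0)|$, by scaling and equivalence of norms. Integrating in $t$ gives
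\begin{equation}\label{eq:jac}
\int_\tau^{2\tau}\!\int_{|y|\le\rho}|\det DS|\,dy\,dt\ge c\tau^\sigma .
\end{equation}

\emph{Step 4 (bounded overlap).} The coefficients of $S(t,\cdot)$ are rational functions of $\gamma(t)$, of $R$, and of finitely many derivatives of $g$ at $z$. By Lemma~\ref{lem:blocks} and the Gram--Schmidt formulas, they arise from finitely many real analytic germs in $t$ by field operations and square roots of positive quantities. Thus $S$ is analytic and globally subanalytic on $(0,t_0)\times\R^{d-1}$ for some $t_0>0$.

The fibres of a globally subanalytic map have a uniformly bounded number of connected components \citep{DM}. Call the bound $N_0$; it does not depend on $\tau$. A point with $\det DS\ne0$ is isolated in its fibre, so each value has at most $N_0$ such preimages. The area formula and \eqref{eq:jac} now give $N_0\Vol E_\tau\ge c\tau^\sigma$.
\end{proof}

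\paragraph{Monomial arcs.} We next construct the arcs that attain the minimum. Choose a resolution chart centred over $\theta_0$ with $h_i+1=2\lambda k_i$ for $i=1,\dots,m$. Write its coordinates as $(x,s)\in\R^m\times\R^{d-m}$. Shrink it to a polydisc whose real points map into $U$, and on which all the maps $B\circ\pi$ of Lemma~\ref{lem:blocks} are holomorphic. Discard the blocks that vanish identically. For the others write
\[
B\circ\pi=\sum_\alpha x^\alpha B_\alpha(s),\qquad
o_B(r)=\min\{\alpha\cdot r:B_\alpha\not\equiv0\},\qquad
B^r=\sum_{\alpha\cdot r=o_B(r)}x^\alpha B_\alpha(s),
\]
where $r\in\R_{>0}^m$. By Dickson's lemma, $o_B$ is the minimum of finitely many linear forms.

The maps $B^r$, over all blocks and all $r\in\Z_{>0}^m$, are countably many nonzero analytic maps. Their real zero sets are null. We can therefore fix a real point $y_0$ of the polydisc, with no zero coordinate, at which none of them vanishes. For $r\in\Z_{>0}^m$ put
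\[
\chi_{r,t}(x,s)=\pi(t^{r_1}x_1,\dots,t^{r_m}x_m,s),\qquad\gamma_r(t)=\chi_{r,t}(y_0).
\]
Then $\gamma_r$ is an arc of KL order $k(r)=\sum_{i\le m}k_ir_i$, and
\begin{equation}\label{eq:chi}
|\det D\chi_{r,t}(y_0)|\asymp t^{\sum_{i\le m}(h_i+1)r_i}=t^{2\lambda k(r)} .
\end{equation}
Define functions on $\R_{>0}^m$ recursively in $j$ as follows. For a block with weight $\kappa_B=\eps^{-a}\prod_lw_l^{-a_l}$ put $\mu_B(r)=a\,k(r)+\sum_la_lD_l(r)$, and put
\[
D_j(r)=\max_{\text{blocks of }W_j}\bigl(\mu_B(r)-o_B(r)\bigr).
\]
These functions are continuous, homogeneous of degree one, and piecewise linear with finitely many pieces.

\begin{lemma}[Rates on monomial arcs]\label{lem:monomial}
For $r\in\Z_{>0}^m$ the tower exponents of $\gamma_r$ are the numbers $D_j(r)$, and the following hold.
\begin{enumerate}
\item[(a)] Every block of $\Psi_j$ other than $\theta$ satisfies $\mu_B\le o_B$ on $\R_{>0}^m$.
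\item[(b)] As $t\downarrow0$, the maps $\Psi_j^{\gamma_r(t)}\circ\chi_{r,t}$ converge in $C^1$ near $y_0$. The limit $\overline\Psi_{j,r}$ has $\theta$-block $\pi(0,s)$. Any other block is a positive multiple of $B^r$ if $\mu_B(r)=o_B(r)$, and is zero otherwise.
\item[(c)] $D_j(r)\le2\lambda k(r)$. If equality holds, then $\overline\Psi_{j,r}$ is an immersion at $y_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $B\circ\chi_{r,t}=t^{o_B(r)}(B^r+O(t))$ in $C^1$ near $y_0$, with $B^r(y_0)\ne0$. Induction in \eqref{eq:sum} shows that the exponents of $\gamma_r$ are $D_j(r)$, and that $t^{\mu_B(r)}\kappa_B(\gamma_r(t))$ has a positive limit.

A block of $\Psi_j^z$ other than $\theta$ is $f/\eps(z)$ or a component of some $W_l^z/w_l(z)$. Its value at $z$ is therefore bounded. This gives $\mu_B(r)\le o_B(r)$ for integer $r$, and (a) follows by homogeneity and continuity. Part (b) follows from (a) and the expansions above.

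By the chain rule, the wedge of the $d$ partial derivatives of $\Psi_j^{\gamma_r(t)}\circ\chi_{r,t}$ at $y_0$ has norm $w_j(\gamma_r(t))\,|\det D\chi_{r,t}(y_0)|$. By \eqref{eq:chi} this is $\asymp t^{2\lambda k(r)-D_j(r)}$. By (b) it tends to the norm of the corresponding wedge for $\overline\Psi_{j,r}$, which is finite. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rlct}]
\emph{(a)} Apply Lemma~\ref{lem:tube} with $i=0$. The set $E_\tau$ lies in $U\cap\{K\le C\tau^{2k}\}$, so \eqref{eq:volume} gives $\tau^\sigma\le C\tau^{2k\lambda}|\log\tau|^{m-1}$. Hence $2k\lambda\le\sigma$, which is \eqref{eq:key}.

\emph{(b)} Lemma~\ref{lem:monomial}(c) gives $\Lambda_j(\gamma_r)\le\lambda$ for all $j$, which is the upper bound. For $d=1$ the lower bound is \eqref{eq:key}. Otherwise put $p=d-1\ge1$, fix an arc, and write $\Delta_j=\lambda-\Lambda_j(\gamma)$. Inequality \eqref{eq:key} becomes
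\begin{equation}\label{eq:contraction}
\Delta_{j+L}\le\Bigl(1-\frac1p\Bigr)\Delta_j+\frac1{2(L+2)} .
\end{equation}
We show by induction that $\Delta_N\le2p^2/(N+4p)$. Taking $j=L=0$ gives $\Delta_0\le p/4$, which settles $N=0$. For $N\ge1$ put $X=N+4p$ and $L=\lceil N/(2p)\rceil$. Then $1\le L\le N$ and $L\le X/(2p)\le L+2$. Apply \eqref{eq:contraction} with $j=N-L$, and use $1-\frac1p\le(1-\frac1{2p})^2$:
\[
\Delta_N\le\Bigl(1-\frac1p\Bigr)\frac{2p^2}{X(1-\frac1{2p})}+\frac pX
\le\Bigl(1-\frac1{2p}\Bigr)\frac{2p^2}X+\frac pX=\frac{2p^2}X .
\]
This completes the induction, and $N+4p\ge N+4$.

\emph{(c)} By (b), every arc has $\sup_j\Lambda_j\ge\lambda$, and $\inf_\gamma\Lambda_j$ increases to $\lambda$. The arcs $\gamma_r$ have $\sup_j\Lambda_j\le\lambda$. This proves both identities and shows that the $\gamma_r$ are optimal. On any optimal arc the integers $D_j$ increase to $2k\lambda$, which is therefore an integer. By (b),
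\[
0\le2k\lambda-D_j\le\frac{4k(d-1)^2}{j+4}.
\]
The right side is less than $1$ when $j\ge4k(d-1)^2$.
\end{proof}

\begin{corollary}[Pointwise certificates]\label{cor:certificate}
If $\det M_j\ge cK^{-2a}$ off $\Sigma$ near $\theta_0$, for some $j$ and $c>0$, then $\lambda\ge a$. Conversely, if $a<\lambda$, such an inequality holds whenever $j+4\ge2(d-1)^2/(\lambda-a)$.
\end{corollary}

\begin{proof}
For the first claim, shrink $U$ into the neighbourhood where the inequality holds and use Theorem~\ref{thm:rlct}(b). For the second, every arc has $\Lambda_j\ge a$ by the same result. Resolve $K,P_j,Q_j$ together. In a chart over $U$ we have $w_j\circ\pi\asymp\prod_i|u_i|^{-\beta_i}$ for some exponents $\beta_i$. If $k_i>0$, the image of a generic line parallel to the $u_i$-axis is an arc with $\Lambda_j=\beta_i/(2k_i)$, so $\beta_i\ge2ak_i$. If $k_i=0$, then $\beta_i\ge0$ because $w_j\ge1$. Hence $w_j\ge cK^{-a}$ in the chart, first off the coordinate hyperplanes and then, by continuity, wherever $K>0$. Finitely many charts cover the preimage of a neighbourhood of $\theta_0$.
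\end{proof}

\subsection{Worked example: the constants are attained}

Let $f(\theta)=(\theta_1^k,\dots,\theta_d^k)$ with $k=L+2$, so that $\lambda=d/(2k)$. Along $\gamma(t)=(t,0,\dots,0)$, the derivatives of $f$ up to order $L+1$ agree with those of $\tilde f=(\theta_1^k,0,\dots,0)$. The two towers therefore agree on $\gamma$ up to level $L$. Apply Proposition~\ref{prop:stationary} to $\tilde f$ with $\chi_t(y)=(ty_1,y_2,\dots,y_d)$. It gives
\[
\Lambda_0(\gamma)=\dots=\Lambda_L(\gamma)=\frac1{2k},\qquad
\lambda-\Lambda_L(\gamma)=\frac{d-1}{2(L+2)} .
\]
So \eqref{eq:key} with $j=0$ is an equality for every $d$ and $L$. For $d\ge2$, the order $1/j$ in Theorem~\ref{thm:rlct}(b) cannot be improved, and no fixed level is exact for all models.

\subsection{Worked example: the limit of the Fisher spectrum}
\label{sec:spectrum}

Let $\lambda_{\rm spec}$ be the infimum of \eqref{eq:level0} over all arcs. Theorem~\ref{thm:rlct} with $j=L=0$ gives
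\begin{equation}\label{eq:bracket0}
\lambda_{\rm spec}\le\lambda\le\lambda_{\rm spec}+\frac{d-1}4 .
\end{equation}
No rule based on the exponents $(k;e_1,\dots,e_d)$ can guarantee a shorter interval. For $1\le n\le d$ take the scalar map $f=\theta_1^2+\dots+\theta_n^2$, which has $\lambda=n/4$. The spectrum of $F$ is $(4f,0,\dots,0)$. The exponents realised by arcs are thus $(2e;e,\infty,\dots,\infty)$ with $e\ge1$, whatever the value of $n$. In particular $\lambda_{\rm spec}=1/4$, and the two ends of \eqref{eq:bracket0} occur at $n=1$ and $n=d$.

One more level separates these models. For scalar $f$, the recursion \eqref{eq:kernel} gives
\begin{equation}\label{eq:scalar}
M_1=I+\frac{\nabla f\,\nabla f^\top}K+\frac{(\nabla^2f)^2}{K+|\nabla f|^2}.
\end{equation}
Here $\det M_1\asymp f^{-n}\asymp K^{-n/2}$, so every arc reads $\Lambda_1=n/4$.

\section{The multiplicity}
\label{sec:mult}

In a resolution chart, $m-1$ is the dimension of the simplex of normalised weights that attain the threshold. We show that this dimension is visible in the rates. Let
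\[
\mathcal P_N=\bigl\{(\Lambda_0(\gamma),\dots,\Lambda_N(\gamma)):\gamma\text{ optimal}\bigr\}\subset\mathbb Q^{N+1}.
\]
Define $\dim\mathcal P_N$ to be the least $n$ such that finitely many affine subspaces of $\R^{N+1}$ of dimension $n$ cover $\mathcal P_N$.

\begin{theorem}[Rate formula for the multiplicity]\label{thm:mult}
Under Assumption~\ref{ass}, $\dim\mathcal P_N\le m-1$ for every $N$, with equality for all sufficiently large $N$.
\end{theorem}

In particular, $m=1$ exactly when all optimal arcs have the same sequence of rates.

\subsection{Proof of Theorem~\ref{thm:mult}}

\paragraph{Upper bound.} Fix $N$, and resolve $K,P_0,Q_0,\dots,P_N,Q_N$ together over $\overline U$. Cover $\pi^{-1}(\Sigma\cap\overline U)$ by finitely many charts centred on that set. We may take them to be cubes $|u_i|<1$ on which all the nonvanishing factors are bounded above and below. By properness, their images cover a neighbourhood of $\Sigma\cap\overline U$. In each chart
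\[
w_l\circ\pi\asymp\prod_i|u_i|^{-\beta_{li}}\qquad(0\le l\le N)
\]
for some vectors $\beta_l$. By the choice of $U$, we have $h_i+1\ge2\lambda k_i$ for all $i$, with equality on a set $I$ of at most $m$ indices.

Let $\gamma$ be optimal, of KL order $k$, and let $0<\delta<1$. Choose $j\ge N+1$ so large that $D_j=D_{j+1}=\dots=2k\lambda$. Apply Lemma~\ref{lem:tube} with $i=N+1$, and with $L$ so large that $\Vol E_\tau\ge c\tau^{2k\lambda+\delta}$.

In any chart, the image of the set $\{\prod_i|u_i|^{h_i+1}\le\tau^{2k\lambda+2\delta}\}$ has volume $O(\tau^{2k\lambda+2\delta}|\log\tau|^{d-1})$. This follows by taking the $|u_i|^{h_i+1}$ as integration variables. For small $\tau$ these images cannot cover $E_\tau$. Hence some chart contains a point $u$ with $\pi(u)\in E_\tau$ and $|u_i|=\tau^{r_i}$, where
\[
r_i\ge0,\qquad\sum_i(h_i+1)r_i<2k\lambda+2\delta .
\]
The estimates on $E_\tau$ give $\sum_ik_ir_i=k+o(1)$ and $\beta_l\cdot r=D_l+o(1)$ as $\tau\to0$.

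The vectors $r$ are bounded and there are finitely many charts. Let $\tau\to0$, and then $\delta\to0$, along subsequences. We obtain a chart and a vector $r\ge0$ with
\[
\sum_ik_ir_i=k,\qquad\beta_l\cdot r=D_l\quad(l\le N),\qquad\sum_i(h_i+1-2\lambda k_i)r_i\le0 .
\]
The last inequality forces $r$ to be supported on $I$. Thus $(\Lambda_0(\gamma),\dots,\Lambda_N(\gamma))$ lies in the image of the affine space $\{r\in\R^I:2\sum_ik_ir_i=1\}$ under $r\mapsto(\beta_l\cdot r)_{l\le N}$. This image has dimension at most $m-1$ and depends only on the chart. Hence $\dim\mathcal P_N\le m-1$.

\paragraph{Lower bound.} We use the optimal arcs $\gamma_r$ of Lemma~\ref{lem:monomial}. Consider the piecewise linear maps
\[
\Pi_j(r)=\bigl(k(r),D_0(r),\dots,D_j(r)\bigr),\qquad r\in\R_{>0}^m .
\]
Among all $j$ and all nonempty open convex cones on which $\Pi_j$ is linear, choose a pair $(j_0,\mathcal C)$ for which the linear map has the largest rank. We claim that this rank is $m$.

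Suppose not, and let $v\ne0$ lie in the kernel. For $j\ge j_0$, the cone $\mathcal C$ is, up to finitely many hyperplanes, a finite union of open convex cones on which $\Pi_j$ is linear. On each of them the kernel of $\Pi_j$ is contained in that of $\Pi_{j_0}$. By maximality of the rank, the two kernels are equal. By continuity, $\Pi_j$ is constant on every segment in $\mathcal C$ parallel to $v$. So is $\mu_B$ for every block of $\Psi_j$.

Pick an integer point $r\in\mathcal C$. By Theorem~\ref{thm:rlct}(c) there is $j\ge j_0$ with $D_j(r)=2\lambda k(r)$. By Lemma~\ref{lem:monomial}(c), the limit $\overline\Psi_{j,r}$ is an immersion at $y_0$. Consider a block other than $\theta$ that survives in this limit, and a monomial $x^\alpha$ occurring in $B^r$. For small real $\eta$, Lemma~\ref{lem:monomial}(a) gives
\[
\alpha\cdot(r+\eta v)\ge o_B(r+\eta v)\ge\mu_B(r+\eta v)=\mu_B(r)=\alpha\cdot r .
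\]
Both signs of $\eta$ are allowed, so $\alpha\cdot v=0$. The vector field $\sum_{i\le m}v_ix_i\,\partial/\partial x_i$ therefore annihilates every surviving $B^r$. It also annihilates $\pi(0,s)$, and hence all of $\overline\Psi_{j,r}$. But it is nonzero at $y_0$, which has no zero coordinate. This contradicts the immersion property and proves the claim.

So $\Pi_{j_0}$ is linear and injective on $\mathcal C$. It follows that $(D_0,\dots,D_{j_0})$ is affine and injective on $\mathcal C\cap\{2k(r)=1\}$, a nonempty open subset of an affine space of dimension $m-1$. The rational points of this set are dense in it. By homogeneity, their images are the rate vectors of arcs $\gamma_r$ and so belong to $\mathcal P_{j_0}$. Thus $\dim\mathcal P_{j_0}\ge m-1$. For $N\ge j_0$ the set $\mathcal P_N$ projects onto $\mathcal P_{j_0}$, so the same bound holds for it. \qed

\subsection{Worked example: a product of two weights}

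Let $f(x,y)=xy$, and take $\gamma(t)=(c_1t^a,c_2t^b)$ with generic $c_1,c_2$ and integers $a\ge b\ge1$. These arcs are optimal by Lemma~\ref{lem:monomial}, applied with $\pi$ the identity. Here $k=a+b$ and $(e_1,e_2)=(b,\infty)$. By \eqref{eq:scalar}, the eigenvalues of $M_1$ are of order $t^{-2a}$ and $t^{-2b}$. Hence
\[
(\Lambda_0,\Lambda_1)=\Bigl(\frac a{2(a+b)},\ \frac12\Bigr).
\]
Level one reads $\lambda=1/2$ on each of these arcs. Level zero takes every rational value in $[\frac14,\frac12)$. This one degree of freedom is the multiplicity $m=2$.

\part{Open problems and discussion}

\section{What remains open}

\paragraph{One exact level for a given model.} Each optimal arc reads $\lambda$ at a finite level. We have not shown that, for a fixed model, the infimum over all arcs equals $\lambda$ at some finite level. Nor do we have a bound for the level at which $\dim\mathcal P_N$ reaches $m-1$.

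\paragraph{Finding the arcs.} Theorems~\ref{thm:rlct} and~\ref{thm:mult} are exact characterisations, and they do not supply an efficient search over arcs. A single arc gives the upper bound \eqref{eq:key}. A lower bound needs an inequality on a whole neighbourhood, as in Corollary~\ref{cor:certificate}. The cost and stability of estimating high levels from samples are not studied here.

\paragraph{Beyond analytic models.} Assumption~\ref{ass} asks for analyticity in all parameters in the norm of $H$. It excludes ReLU networks at their kinks. We also say nothing about the singular fluctuation.

\section{Discussion}

For a single generic dead direction, the Fisher metric already describes the shape of the sublevel set, and one rate gives the threshold. At a general singularity the Fisher exponents leave an uncertainty of $(d-1)/4$. The tower removes it by repeatedly adding the curvature of the model and the variation of its volume density. Both invariants in Watanabe's free-energy expansion can then be stated as rates of information-geometric quantities in the original coordinates: $\lambda$ is the least limiting rate, and $m-1$ is the number of degrees of freedom in how that rate is reached.

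\end{document}
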